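# Learning Dynamic Multipliers from Prior Knowledge and Data for Uncertainties of Unknown Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a known linear system in feedback with an unknown linear time-invariant (LTI) subsystem, which may be unstable and whose order is not bounded. The prior knowledge limits the number of its poles outside a circle of radius $\rho<1$. On that circle, it jointly bounds the gain from the inputs and from an unknown number of disturbance channels. From finitely many input-output samples, recorded from rest under a quadratic disturbance bound, we construct one dynamic multiplier in closed form. Under a generic nonsingularity assumption, an LTI output-feedback controller stabilizing all consistent systems, complex coefficients admitted, exists if and only if a data matrix has a prescribed inertia and a linear matrix inequality (LMI) is feasible. No common Lyapunov function is imposed. For real systems the test is sufficient, and it succeeds whenever some controller robustly achieves a spectral radius below $\tan(\frac\pi8+\frac12\arctan\rho)$. This threshold is sharp.

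## I. Introduction

Berberich, Scherer and Allgöwer [1] showed that prior knowledge and measured data can both be expressed by multipliers, and thus be merged in one robust design. Their unknown object is a constant matrix, so the state must be measured or the order must be known. Three limitations remain in [1]:

- Dynamic uncertainties enter only through prior multipliers, and nothing is learnt about them.
- Without prior knowledge, output feedback requires the order to equal the lag times the number of outputs.
- All designs rely on a common quadratic Lyapunov function (CQLF).

For a physical plant, one often knows the number of dominant modes and a rough gain bound, but not the order. We ask which controllers are justified by such knowledge together with a finite noisy record, and we answer this without the three limitations.

*Related work*

Direct design from noisy data was developed in [2], and the conditions in [3], [4] are necessary and sufficient for stabilization with a CQLF. The restriction on the lag is addressed in [5], [6]. All of these works fix the state dimension or the lag. Input-output data enhance a sufficient analysis test in [7], again for constant uncertainties. Dynamic multipliers are learnt in [8], [9] and used with sampled frequency responses in [10]. To our knowledge, no necessary and sufficient design condition is available for noisy data of possibly unstable systems of unknown order.

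The closest earlier work is on identification for robust control. For stable systems, our prior is of the type introduced in [11]. Interpolation theory is used for model validation in [12], and Zhou and Kimura [13] parametrize unfalsified stable models by a linear fractional transformation (LFT). Indefinite Pick matrices for interpolation with a prescribed number of poles go back to Takagi, Krein–Langer and Ball–Helton; see [14]. Lemmas 2 and 3 below are state-space versions of these classical arguments. We add a disturbance description that this mechanism handles without loss, and the design and tightness theorems built on it.

*Contribution*

Our results hold under a joint dissipativity prior, a quadratic disturbance bound and a nonsingularity condition (Assumptions 1–3).

1. If a data matrix has the right inertia, one explicit multiplier describes exactly the frequency responses of all consistent complex systems, of all orders (Theorem 1).
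2. For this class, the inertia condition and an LMI are necessary and sufficient for robust stabilization by LTI output feedback (Theorem 2). Robust $\mathcal H_\infty$-performance has an exact analysis test and, for one type of performance channel, an exact synthesis LMI (Theorem 3).
3. For real systems, we determine the worst-case conservatism of the test in terms of the decay rate (Theorem 4).
4. Suppose the prior specifies the true number of dominant poles. For suitable long experiments with small noise, the test then accepts any given controller that stabilizes the true plant, whatever its order and lag (Proposition 2).

*Outline*

Section II states the problem, Section III constructs the multiplier, and Section IV treats controller design. Section V discusses the prior knowledge that can be covered. Section VI addresses real systems and feasibility, and Section VII concludes.

*Notation*

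We write $|v|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $(v,w)$ for vertical stacking. For a Hermitian matrix $P$, we set $P[X]:=X^*PX$ and denote the number of negative eigenvalues by $\nu(P)$. A contraction is a matrix of norm at most one.

## II. Problem setup

The known part of the plant has real matrices and reads

$$
\begin{bmatrix}x_{k+1}\\ e_k\\ z_k\\ y_k\end{bmatrix}=
\begin{bmatrix}A&B&B_r&B_w\\ C_e&D_{eu}&D_{er}&0\\ C_z&D_z&D_{zr}&0\\ C_y&0&D_{yr}&0\end{bmatrix}
\begin{bmatrix}x_k\\ u_k\\ r_k\\ w_k\end{bmatrix}.\tag{1}
$$

The state $x$ has dimension $n$, $u$ is the control input, $y$ is the measurement, and $r\mapsto e$ is the performance channel. The signals $z$ and $w$, of dimensions $n_z$ and $n_w$, connect (1) to an unknown system $\Delta$:

$$
\begin{bmatrix}\chi_{k+1}\\ w_k\end{bmatrix}=
\begin{bmatrix}A_\Delta&B_\Delta\\ C_\Delta&D_\Delta\end{bmatrix}
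\begin{bmatrix}\chi_k\\ (z_k,d_k)\end{bmatrix}.\tag{2}
$$

The dimensions of the state $\chi$ and of the disturbance $d$ are finite, but unknown and unrestricted.

A *controller* is a real finite-dimensional LTI system $y\mapsto u$. It *stabilizes* $\Delta$ if the state matrix of the whole interconnection has all eigenvalues in the open unit disc. The interconnection is always well-posed, because $w$ has no feedthrough in (1).

*Prior knowledge on the uncertainty*

Let $\rho\in(0,1)$ and an integer $\kappa\ge0$ be given.

**Assumption 1.** There is a nonsingular Hermitian $V$ with $\nu(V)\le\kappa$ such that every step of (2) satisfies

$$
V[\chi_{k+1}]-\rho^2V[\chi_k]\le|z_k|^2+|d_k|^2-|w_k|^2.\tag{3}
$$

The matrix $V$ is not known. Up to boundary cases, Assumption 1 says that $\Delta$ has at most $\kappa$ *dominant* modes, meaning eigenvalues of modulus above $\rho$, and gain at most one on the circle of radius $\rho$ (Proposition 1). Dominant modes may be unstable.

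*Prior knowledge on the disturbance*

We are given real data $Z=[z_0\ \cdots\ z_{N-1}]$ and $W=[w_0\ \cdots\ w_{N-1}]$, a real $N\times N$ matrix $R\succ0$, and a real $N\times N$ matrix $S$ of spectral radius at most one.

**Assumption 2.** There are matrices $X$ and $D$ with

$$
\begin{bmatrix}X\\ W\end{bmatrix}=
\begin{bmatrix}A_\Delta&B_\Delta\\ C_\Delta&D_\Delta\end{bmatrix}
\begin{bmatrix}XS\\ (Z,D)\end{bmatrix},\qquad D^*D\preceq R.\tag{4}
$$

For one experiment started at $\chi_0=0$, the matrix $S$ is the shift with ones on the superdiagonal, $X=[\chi_1\ \cdots\ \chi_N]$, and $D=[d_0\ \cdots\ d_{N-1}]$. For $R=\varepsilon^2I$, the disturbance bound is the usual one, $DD^*\preceq\varepsilon^2I$. Other experiments are discussed in Section V.

Let $\boldsymbol\Delta_{\rm com}$ be the class of all systems (2) with complex matrices that satisfy Assumptions 1 and 2. We call its members *consistent*. Let $\boldsymbol\Delta^{\mathbb R}_{\rm com}$ be the subclass for which all matrices involved are real. Throughout, the true system belongs to $\boldsymbol\Delta^{\mathbb R}_{\rm com}$.

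**Example 1.** For $x_{k+1}=gw_k$, $y_k=x_k$ and $z_k=u_k$, the plant is a strictly proper black box, $g$ is the prior gain bound, and $Z,W$ are its input-output data. If instead $x$ is measured and $B_w$ has full column rank, then $Z$ and $W$ can be computed from $x$ and $u$ in an experiment with $r=0$. In contrast to [1], the uncertainty may have its own unmeasured state.

## III. A dynamic multiplier from prior knowledge and data

### A. Learning the multiplier

Define $P$ and $P_0$ by

$$
P-\rho^2S^\top PS=Z^\top Z+R-W^\top W,\qquad P_0:=P+W^\top W.\tag{5}
$$

The first equation has a unique solution, which is a Pick matrix regularized by the disturbance bound.

**Assumption 3.** The matrices $P$ and $P_0$ are nonsingular.

If $R$ is replaced by $tR$, both matrices are affine in $t$ with a positive definite slope. Hence Assumption 3 fails for at most $2N$ values of $t$.

The filter

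$$
\eta_{k+1}=\rho^2S^\top\eta_k+Z^\top z_k-W^\top w_k\tag{6}
$$

correlates the running signals with the recorded ones. Writing $\eta_+$ for its right-hand side, define

$$
\Phi(\eta,z,w):=|z|^2-|w|^2+\rho^2P^{-1}[\eta]-P^{-1}[\eta_+].\tag{7}
$$

With $T:=[\rho^2S^\top\ \ Z^\top]$, we further set

$$
F:=WP_0^{-1}T,\qquad \Lambda:=I+WP^{-1}W^\top,\qquad \Psi:=\operatorname{diag}(\rho^2P^{-1},I)-P_0^{-1}[T].
$$

**Lemma 1.** *Under Assumption 3, $\Lambda$ and $\Psi$ are nonsingular with $\nu(\Lambda)=\nu(\Psi)=\nu(P)-\nu(P_0)$. For $v=(\eta,z)$,*

$$
\Phi(\eta,z,w)=\Psi[v]-\Lambda[w-Fv].\tag{8}
$$

The proof is in Appendix A. When $\Lambda$ and $\Psi$ are positive definite, $\Phi\ge0$ says that $Fv$ predicts $w$ with an explicit error bound.

### B. Validity of the multiplier

A *$\zeta$-mode* of $\Delta$ is a triple $(\chi,z,w)$ such that $\zeta^k(\chi,z,w)$ solves (2) with $d=0$. For $|\zeta|>\rho$, the matching filter state is

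$$
\eta=(\zeta I-\rho^2S^\top)^{-1}(Z^\top z-W^\top w).\tag{9}
$$

Then $\eta_+=\zeta\eta$, and so $\Phi(\eta,z,w)=\Pi(\zeta)[(z,w)]$ with the dynamic multiplier

$$
\Pi(\zeta):=\begin{bmatrix}I&0\\0&-I\end{bmatrix}-(|\zeta|^2-\rho^2)\,P^{-1}\Big[(\zeta I-\rho^2S^\top)^{-1}\begin{bmatrix}Z^\top&-W^\top\end{bmatrix}\Big].\tag{10}
$$

**Lemma 2.** *Under Assumptions 1–3, $\nu(P)\le\kappa$. Suppose that $\nu(P)=\kappa$ and $|\zeta|>\rho$. Then every $\zeta$-mode of every $\Delta\in\boldsymbol\Delta_{\rm com}$ satisfies $\Pi(\zeta)[(z,w)]\ge0$, and $(z,w)=0$ implies $\chi=0$.*

The proof is in Appendix B. The last statement excludes unobservable dominant modes, which is needed for internal stability.

### C. Exactness of the multiplier

The next lemma produces consistent systems.

**Lemma 3.** *Let Assumptions 1–3 hold. Let $L$ be an LTI system with state $\theta$, input $v$ and output $a$ such that*

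$$
V_L[\theta_{k+1}]-\rho^2V_L[\theta_k]\le\Psi[v_k]-\Lambda[a_k]\tag{11}
$$

*for a nonsingular Hermitian $V_L$ with $\nu(V_L)\le\kappa-\nu(P)$. For a static $L$, this means $\Lambda[L]\preceq\Psi$. Then there is a system in $\boldsymbol\Delta_{\rm com}$ with state $(\eta,\theta)$ whose equations for $d=0$ are (6) and*

$$
w=Fv+Lv,\qquad v=(\eta,z).\tag{12}
$$

*It belongs to $\boldsymbol\Delta^{\mathbb R}_{\rm com}$ if $L$ and $V_L$ are real.*

The proof is in Appendix C. The central condition on the data is

$$
\nu(P_0)=\kappa.\tag{13}
$$

It expresses that the experiment has revealed as many dominant modes as the prior permits. Since $\nu(P_0)\le\nu(P)\le\kappa$, it implies $\nu(P)=\kappa$, $\Lambda\succ0$ and $\Psi\succ0$. We then define

$$
p:=\Psi^{1/2}v,\qquad q:=\Lambda^{1/2}(w-Fv),\qquad\text{so that}\quad\Phi=|p|^2-|q|^2.\tag{14}
$$

For a contraction $Q$, Lemma 3 with $L=\Lambda^{-1/2}Q\Psi^{1/2}$ gives a consistent system $\Delta_Q$ of order $N$. For $d=0$, it is described by (6), (14) and $q=Qp$.

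**Theorem 1.** *Suppose Assumptions 1–3 and (13) hold, and let $|\zeta|>\rho$. A pair $(z,w)$ belongs to a $\zeta$-mode of some $\Delta\in\boldsymbol\Delta_{\rm com}$ if and only if $\Pi(\zeta)[(z,w)]\ge0$. In that case, one can take $\Delta=\Delta_Q$ for a complex contraction $Q$.*

*Proof.* Necessity follows from Lemma 2. Conversely, define $\eta,p,q$ by (9) and (14). Then $|q|\le|p|$, so $q=Qp$ for some contraction $Q$. The triple $(\eta,z,w)$ is a $\zeta$-mode of $\Delta_Q$. ∎

Thus no further frequency-domain multiplier can tighten the description of $\boldsymbol\Delta_{\rm com}$.

**Example 2.** Consider one steady-state sample of a scalar system: $N=S=Z=1$, $W=g\in(-1,1)$, $R=\varepsilon^2$ and $\kappa=0$. The consistent frequency responses $G(\zeta)$ at $|\zeta|=1$ fill the disc

$$
1-|G|^2\ \ge\ \frac{(1-\rho^2)^2}{|\zeta-\rho^2|^2}\cdot\frac{|1-gG|^2}{1+\varepsilon^2-g^2}.
$$

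At $\zeta=1$, it shrinks to the point $g$ as $\varepsilon\to0$. At $\zeta\ne1$, it tends to the whole unit disc as $\rho\to1$. The margin $\rho<1$ is what lets a measurement inform other frequencies.

**Remark 1.** Setting $\rho=0$ in (5) and (10), the Woodbury identity gives $\Pi^{-1}=\operatorname{diag}(I,-I)+(Z,W)R^{-1}(Z,W)^\top$. For a real matrix $G$, we obtain

$$
-\Pi^{-1}[(-G^\top,I)]=I-GG^\top-(W-GZ)R^{-1}(W-GZ)^\top.
$$

This is a sum of a prior and a learnt multiplier in the dual form of [1]. Formula (10) is its dynamic counterpart.

## IV. Robust controller design using prior knowledge and data

### A. Robust output-feedback stabilization

If (13) holds, then (1), (6) and (14) define a known real system with state $\xi=(x,\eta)$, which we call the *learnt plant*. For $r=0$ it reads

$$
\xi_{k+1}=\begin{bmatrix}Ax_k+Bu_k\\ Tv_k\end{bmatrix}+\begin{bmatrix}B_w\\-W^\top\end{bmatrix}(Fv_k+\Lambda^{-1/2}q_k),\qquad v_k=\begin{bmatrix}\eta_k\\ C_zx_k+D_zu_k\end{bmatrix},
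$$

with outputs $p_k=\Psi^{1/2}v_k$ and $y_k=C_yx_k$. We abbreviate this as

$$
\begin{bmatrix}\xi_{k+1}\\p_k\end{bmatrix}=\mathcal A\begin{bmatrix}\xi_k\\q_k\end{bmatrix}+\mathcal Bu_k,\qquad y_k=\mathcal C\begin{bmatrix}\xi_k\\q_k\end{bmatrix}.\tag{15}
$$

For a given controller, $M$ denotes the closed-loop transfer matrix $q\mapsto p$. It is real and strictly proper.

**Theorem 2.** *Under Assumptions 1–3, the following are equivalent for a controller $K$.*

1. *$K$ stabilizes every $\Delta\in\boldsymbol\Delta_{\rm com}$.*
2. *Condition (13) holds, $K$ stabilizes the learnt plant, and $\|M\|_\infty<1$.*

*Such a controller exists if and only if (13) holds and there are real symmetric $\mathcal X,\mathcal Y$ with*

$$
\begin{aligned}
&\mathcal A^\top\operatorname{diag}(\mathcal X,I)\,\mathcal A-\operatorname{diag}(\mathcal X,I)\prec0\quad\text{on }\ker\mathcal C,\\
&\mathcal A\operatorname{diag}(\mathcal Y,I)\,\mathcal A^\top-\operatorname{diag}(\mathcal Y,I)\prec0\quad\text{on }\ker\mathcal B^\top,\\
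&\begin{bmatrix}\mathcal X&I\\I&\mathcal Y\end{bmatrix}\succ0.
\end{aligned}\tag{16}
$$

*It can then be chosen of order at most $n+N$.*

*Proof.* **2) ⇒ 1).** Let $\Delta$ be consistent, and let $(x,x_K,\chi)$ solve the closed-loop eigenvalue equation for some $|\zeta|\ge1$, where $x_K$ is the controller state. Define $\eta,p,q$ from the associated signals $z,w$ by (9) and (14).

Then $\zeta^k(x,\eta,x_K)$ is a trajectory of the controlled learnt plant with input $\zeta^kq$. That system is stable, so $p=M(\zeta)q$. Lemma 2 gives $|q|\le|p|$, whereas $\|M(\zeta)\|<1$. Hence $q=0$, and stability yields $(x,\eta,x_K)=0$. It follows that $z=0$ and $w=0$, and Lemma 2 gives $\chi=0$. So $\zeta$ is not an eigenvalue.

**1) ⇒ 2).** We proceed in three steps. The first two use only real systems.

*Step 1: $\nu(P_0)=\nu(P)$.* Suppose that $\mu:=\nu(P)-\nu(P_0)>0$. By Lemma 1, there is $U\in\mathbb R^{n_w\times\mu}$ with $\Lambda[U]=-I$, and the set

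$$
\mathbf Y:=\{Y\in\mathbb R^{\mu\times(N+n_z)}\mid\Psi+Y^\top Y\succ0\}
$$

is nonempty. It is open and invariant under multiplication by any $t\ge1$. For $Y\in\mathbf Y$, the matrix $L=UY$ satisfies $\Lambda[L]\preceq\Psi$, so Lemma 3 gives a real consistent system.

By (6) and (12), its closed-loop state matrix has trace $c_0+\operatorname{tr}(UY\Upsilon)$. Here $c_0$ does not depend on $Y$, and $\Upsilon$ is the matrix through which $w_k$ enters $v_{k+1}$. The upper block of $\Upsilon$ is $-W^\top$.

Stability bounds the modulus of this trace by the fixed state dimension. Scaling $Y$ therefore shows that $\operatorname{tr}(Y\Upsilon U)=0$ on $\mathbf Y$. Since $\mathbf Y$ is open, $\Upsilon U=0$, and in particular $W^\top U=0$. This gives $\Lambda[U]=U^\top U\succeq0$, a contradiction. Hence $\mu=0$, $\Lambda\succ0$ and $\Psi\succ0$.

*Step 2: $\nu(P)=\kappa$.* Otherwise, take $V_L=-1$ and

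$$
\theta_{k+1}=2\theta_k+b^\top v_k,\qquad a_k=c\,\theta_k.
$$

For $b=0$ and $c=0$, the right side of (11) exceeds the left side by the positive definite form $\Psi[v]+(4-\rho^2)|\theta|^2$. So (11) holds for all small real $b,c$. Lemma 3 then gives a real consistent system whose closed loop has an eigenvalue near $2$. This contradiction proves (13).

*Step 3: the norm bound.* Since $K$ stabilizes $\Delta_Q$ for $Q=0$, it stabilizes the learnt plant. Suppose that $p=M(\zeta)q$ with $|\zeta|=1$ and $|p|\ge|q|>0$. Then $Q=qp^*/|p|^2$ is a contraction, and $\zeta$ is a closed-loop eigenvalue for $\Delta_Q$. Hence $\|M\|_\infty<1$.

Finally, by the discrete-time synthesis theorem of Gahinet and Apkarian [15], (16) is feasible if and only if some controller stabilizes (15) with $\|M\|_\infty<1$. Its order need not exceed that of (15). ∎

The consistent systems have different state dimensions, and no common Lyapunov function is postulated. Failure of the test therefore shows that no LTI controller of any order works for $\boldsymbol\Delta_{\rm com}$, however it is designed or certified.

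### B. Robust $\mathcal H_\infty$-performance

We say that $K$ achieves *level* $\gamma>0$ if it stabilizes every $\Delta\in\boldsymbol\Delta_{\rm com}$ and each closed-loop channel $r\mapsto e$ has $\mathcal H_\infty$-norm below $\gamma$. Let $\widehat M$ be the transfer matrix $(q,r)\mapsto(p,e)$ of the controlled learnt plant.

**Theorem 3.** *Let Assumptions 1–3 hold.*

*a) $K$ achieves level $\gamma$ if and only if it satisfies statement 2) of Theorem 2 and, for every $|\zeta|=1$, there is $\tau>0$ with*

$$
\widehat M(\zeta)^*\operatorname{diag}(\tau I,I)\,\widehat M(\zeta)\prec\operatorname{diag}(\tau I,\gamma^2I).\tag{17}
$$

*b) Suppose that $r$ acts only on the unknown system and was absent in the experiment. That is, $z=(z',r)$, $Z=(Z',0)$, and $r$ enters (1) nowhere else. Then level $\gamma$ is achievable if and only if (13) holds and (16) is feasible with the output $p$ in (15) replaced by $(p,e/\gamma)$.*

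*Proof.* Let $K$ be robustly stabilizing and fix $|\zeta|=1$. By Theorem 1, the steady-state pairs $(r,e)$ of all consistent closed loops are exactly those for which some $p,q$ satisfy

$$
(p,e)=\widehat M(\zeta)(q,r),\qquad|q|\le|p|.
$$

If $r=0$, these relations force $q=0$. So level $\gamma$ means that, for every such $\zeta$, the conditions $|p|^2-|q|^2\ge0$ and $(q,r)\ne0$ imply $|e|^2-\gamma^2|r|^2<0$. The strict S-lemma for one constraint turns this implication into (17), which proves a).

In case b), the columns of $T$ and $F$ belonging to $r$ vanish, and $\Psi=\operatorname{diag}(\Psi',I)$. Hence $p=(M_1q,r)$ and $e=M_2q$ for certain transfer matrices $M_1,M_2$. For given $q\neq0$, the smallest admissible $|r|^2$ is $|q|^2-|M_1q|^2>0$. So level $\gamma$ is equivalent to $\|(M_1,M_2/\gamma)\|_\infty<1$. This bound includes $\|M\|_\infty<1$, and the claim follows from Theorem 2 and [15]. ∎

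Condition (17) is the classical robust performance test for one complex full block [16]. In general, synthesis with a constant $\tau$ is only sufficient, as in the model-based case.

## V. Prior knowledge descriptions

### A. Prior knowledge on the uncertainty (Assumption 1)

Let $\Delta(\zeta)$ denote the transfer matrix $(z,d)\mapsto w$.

**Proposition 1.** *Under Assumption 1, $A_\Delta$ has at most $\kappa$ eigenvalues in $|\zeta|>\rho$, and $\|\Delta(\zeta)\|\le1$ on $|\zeta|=\rho$. Conversely, Assumption 1 holds if $A_\Delta$ has at most $\kappa$ eigenvalues in $|\zeta|>\rho$ and none on $|\zeta|=\rho$, and if $\|\Delta(\zeta)\|<1$ on that circle.*

*Proof.* Inequality (3) gives $V[A_\Delta\chi]\le\rho^2V[\chi]$. On the spectral subspace of the dominant eigenvalues, iterating backwards yields $V[\chi]\le V[(\rho A_\Delta^{-1})^k\chi]\to0$. So $V$ is nonpositive on this subspace, whose dimension is therefore at most $\kappa$. For exponential solutions with $|\zeta|=\rho$, the left side of (3) vanishes, which gives the gain bound.

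Conversely, the Kalman–Yakubovich–Popov lemma [17] provides a Hermitian $V$ for which (3) is strict. Then $A_\Delta^*VA_\Delta\prec\rho^2V$. By the inertia theorem for this Stein inequality, $V$ is nonsingular and $\nu(V)$ is the number of dominant eigenvalues. ∎

Hence every finite-dimensional LTI system satisfies Assumption 1 for all but finitely many $\rho$, with a suitable $\kappa$ and after scaling $w$. Scalings, frequency weights and known dynamics are absorbed into (1).

### B. Prior knowledge on the disturbance (Assumption 2)

*Types of noise and experiments.* The form (2) covers process noise as well as measurement noise, as in $w=G(z-d^1)+d^2$. Several experiments correspond to a block-diagonal $S$. A periodic trajectory corresponds to a cyclic shift, and a sinusoidal one to a $2\times2$ rotation.

*Unknown initial state.* Prepend a sample with $z=0$ and $w=0$. Add a scalar disturbance that equals $\beta$ at this sample, vanishes afterwards, and enters the state through the column $\chi_0/\beta$. Then (4) holds with $R$ replaced by $\operatorname{diag}(\beta^2,R)$. The strict conditions of Proposition 1 persist for large $\beta$, so $\beta$ acts as a prior bound on $\chi_0$.

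*Separate bounds.* Our exactness results use that (3) bounds the channels from $z$ and $d$ jointly. Separate unit bounds imply a joint bound $\sqrt2$, which in turn implies separate bounds $\sqrt2$.

*Additive output noise.* Let $\kappa=0$, let $R=\varepsilon^2I$, and let $S$ be the shift. Denote by $\mathbf G(g,\beta)$ the complex rational matrices $G=\sum_{k\ge0}G_k\zeta^{-k}$ that are analytic with norm at most $g$ on $|\zeta|\ge\rho$ and satisfy $\|W-\sum_kG_kZS^k\|\le\beta$.

If $g^2+\beta^2/\varepsilon^2<1$, then $w=Gz+(\beta/\varepsilon)d$ is consistent for every $G\in\mathbf G(g,\beta)$, by Proposition 1. Conversely, for a consistent system, the Markov parameters $H_k$ of $d\mapsto w$ satisfy $\sum_k\rho^{-2k}H_kH_k^*\preceq I$ by Parseval's identity. Hence $\|\sum_kH_kDS^k\|\le\varepsilon/\sqrt{1-\rho^2}$, and the channel $z\mapsto w$ lies in $\mathbf G(1,\varepsilon/\sqrt{1-\rho^2})$.

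For this classical model, Theorem 2 is thus tight up to any factors exceeding $\sqrt2$ in $g$ and $\sqrt{2/(1-\rho^2)}$ in $\beta$, independently of all dimensions.

## VI. Tightness for real systems and feasibility

### A. Real systems

The test in Theorem 2 is sufficient for $\boldsymbol\Delta^{\mathbb R}_{\rm com}$, and Steps 1 and 2 show that (13) remains necessary. Given (13), the closed loops with $\Delta_Q$, for all real contractions $Q$, have a CQLF if and only if statement 2) holds [18]. So the test is tight for real systems in the CQLF sense used in [1], [3], [4].

Without a CQLF, real and complex robust stability differ [19]. We now quantify the difference. Set

$$
\sigma:=\tan\Big(\frac\pi8+\frac12\arctan\rho\Big)\in(\rho,1).\tag{18}
$$

For $\rho$ close to one, $\sigma\approx(1+\rho)/2$. For example, $\rho=0.9$ gives $\sigma\approx0.949$.

**Theorem 4.** *Let Assumptions 1–3 hold. Suppose that $K$ renders the closed-loop spectral radius less than $\sigma$ for every $\Delta\in\boldsymbol\Delta^{\mathbb R}_{\rm com}$. Then $K$ satisfies statement 2) of Theorem 2, so (13) holds and (16) is feasible. For every $\rho\in(0,1)$, this conclusion can fail if "less than" is replaced by "at most".*

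*Proof.* Steps 1 and 2 above give (13). The choice $Q=0$ shows that the controlled learnt plant has no eigenvalues in $\mathcal E:=\{|\zeta|\ge\sigma\}\cup\{\infty\}$. Suppose, for a contradiction, that $p_0=M(\zeta_0)q_0$ with $|\zeta_0|=1$ and $|p_0|\ge|q_0|>0$. Since $M$ is real, we may assume $\operatorname{Im}\zeta_0\ge0$.

*Step 1: a change of coordinates.* Consider the bilinear form $\langle(p,q),(\tilde p,\tilde q)\rangle:=p^\top\tilde p-q^\top\tilde q$. Multiply $(p_0,q_0)$ by a phase so that its product with itself is real and nonnegative, and write it as $a+\mathrm jb$ with real $a,b$. Then

$$
\langle a,b\rangle=0,\qquad\langle a,a\rangle\ge\langle b,b\rangle,\qquad\langle a,a\rangle+\langle b,b\rangle=|p_0|^2-|q_0|^2\ge0.
$$

If $\langle b,b\rangle\ge0$, the form is nonnegative on the real span of $a$ and $b$. This span then lies in the graph of a real contraction $Q$, and $\zeta_0$ is a closed-loop eigenvalue for $\Delta_Q$. That is excluded, so $0<-\langle b,b\rangle\le\langle a,a\rangle$.

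Normalize $a,b$ and complete them to a real basis that is orthonormal for the form. This gives real coordinates $(p',q')$ with $|p'|^2-|q'|^2=|p|^2-|q|^2$. In these coordinates, $(p_0,q_0)$ becomes

$$
p'=\sqrt{\langle a,a\rangle}\,\mathbf e_1,\qquad q'=\mathrm j\sqrt{-\langle b,b\rangle}\,\mathbf e_1,\tag{19}
$$

where $\mathbf e_1$ is the first unit vector.

*Step 2: real test systems.* For $c\in[-1,1]$ and $s\in[-\rho,\rho]$, consider

$$
\begin{bmatrix}\theta_+\\q'_1\end{bmatrix}=\begin{bmatrix}-c&\sqrt{1-c^2}\\\sqrt{1-c^2}&c\end{bmatrix}\begin{bmatrix}s\theta\\p'_1\end{bmatrix},\qquad q'_i=0\ \ (i\ge2).\tag{20}
$$

The matrix is orthogonal, so $|\theta_+|^2-\rho^2|\theta|^2\le|p|^2-|q|^2$. For $\theta=0$, the equality $p=0$ therefore implies $q=0$, and thus $p'=0$. Hence (20) can be solved for $(\theta_+,q)$ in terms of $(\theta,p)$. By Lemma 3 with $V_L=1$, it defines a real consistent system. Its transfer function $p'_1\mapsto q'_1$ is $\delta(\zeta)=(c\zeta+s)/(\zeta+cs)$.

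For $\zeta\in\mathcal E$, the relations $p=M(\zeta)q$ and $q'=\delta(\zeta)p'_1\mathbf e_1$ have only the zero solution. At finite $\zeta$, a nonzero solution would give a closed-loop eigenvalue. At infinity, the claim follows from $M(\infty)=0$ and $|q|\le|p|$.

The case $\delta=0$ shows that $p=M(\zeta)q$ can be rewritten as $p'=M'(\zeta)q'$, where $M'$ is real rational without poles in $\mathcal E$. Let $m$ be its $(1,1)$-entry. The remaining cases and (19) give

$$
m\delta\ne1\ \text{ on }\mathcal E,\qquad|m(\zeta_0)|\ge1.\tag{21}
$$

*Step 3: a bound on the phase.* Taking $c=\pm1$ shows that $m\ne\pm1$. So $\phi:=(1+m)/(1-m)$ is analytic and nonzero on $\mathcal E$. For $|c|<1$, the condition $m\delta\ne1$ reads

$$
\phi(\zeta)\ne-\frac{1+\delta}{1-\delta}=-\frac{1+c}{1-c}\cdot\frac{\zeta+s}{\zeta-s}.
$$

Define

$$
\alpha_s(\zeta):=\operatorname{Arg}\frac{\zeta-s}{\zeta+s}=\arctan\frac{2s\operatorname{Im}\zeta}{|\zeta|^2-s^2}.
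$$

Varying $c$ and $s$ yields $|\operatorname{Arg}\phi|<\pi-|\alpha_\rho|$ on $\mathcal E$. In particular, $\operatorname{Arg}\phi$ is harmonic and vanishes at the real points of $\mathcal E$.

The functions $2\alpha_\sigma-\alpha_\rho\pm\operatorname{Arg}\phi$ are bounded and harmonic on $\{|\zeta|>\sigma,\ \operatorname{Im}\zeta>0\}$. They tend to zero on the open real boundary rays and at infinity. They have positive limits on the open semicircle, where $\alpha_\sigma\to\pi/2$. The maximum principle for bounded harmonic functions permits the two exceptional points $\pm\sigma$. It gives

$$
|\operatorname{Arg}\phi|<2\alpha_\sigma-\alpha_\rho\quad\text{for }|\zeta|>\sigma,\ \operatorname{Im}\zeta>0.
$$

Put $t=\operatorname{Im}\zeta_0$ and $h_s=2s/(1-s^2)$. At $\zeta_0$, the angle $2\alpha_\sigma-\alpha_\rho$ lies in $[0,\pi)$, and its cosine has the sign of

$$
\operatorname{Re}\big((1+\mathrm jh_\sigma t)^2(1-\mathrm jh_\rho t)\big)=1-(h_\sigma^2-2h_\sigma h_\rho)t^2.
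$$

For $t=1$, the angle is $4\arctan\sigma-2\arctan\rho=\pi/2$ by (18). So the last expression equals $1-t^2\ge0$, and the angle is at most $\pi/2$. Hence $|\operatorname{Arg}\phi(\zeta_0)|<\pi/2$, which also holds if $\zeta_0$ is real. This means $|m(\zeta_0)|<1$ and contradicts (21).

*Step 4: sharpness.* Take $\kappa=0$, scalar $z$ and $w$, data $Z=W=0$, and $B=0$, $D_z=0$. Let the channel $w\mapsto z$ of (1) be a minimal realization of the real strictly proper function $m$ defined by

$$
\phi=\frac{1+m}{1-m}=\Big(\frac{\zeta+\sigma}{\zeta-\sigma}\Big)^2\,\frac{\zeta-\rho}{\zeta+\rho}.
$$

For $|\zeta|>\sigma$, we have $|\operatorname{Arg}\phi|=2|\alpha_\sigma|-|\alpha_\rho|<\pi-|\alpha_\rho|$. In particular, $m$ has no poles there and $m\ne\pm1$.

By Proposition 1, a real consistent system has no dominant modes, and its channel $\delta$ from $z$ to $w$ satisfies $|\delta|\le1$ on $|\zeta|>\rho$. Unless $\delta\equiv\pm1$, the function $(1+\delta)/(1-\delta)$ is therefore positive real in the variable $\lambda=(\zeta-\rho)/(\zeta+\rho)$. Brune's angle condition [20] states that positive real functions satisfy $|\operatorname{Arg}f(\lambda)|\le|\operatorname{Arg}\lambda|$ for $\operatorname{Re}\lambda>0$. Here $|\operatorname{Arg}\lambda|=|\alpha_\rho|$, so $m\delta\ne1$ for $|\zeta|>\sigma$.

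All real closed loops thus have spectral radius at most $\sigma$. However, $|m(\mathrm j)|=1$ by (18). The consistent complex gain $\delta=1/m(\mathrm j)$ produces the closed-loop eigenvalue $\mathrm j$, so the test fails. ∎

### B. Feasibility for arbitrary order and lag

It remains to show that finite noisy data can satisfy the test.

**Proposition 2.** *Let the true system satisfy Assumption 1, and let its channel $G$ from $z$ to $w$ have exactly $\kappa$ poles in $|\zeta|>\rho$, counted with McMillan multiplicity. Fix $n_z$ input sequences whose first samples are linearly independent. Record $\ell$ samples of each experiment, started from rest, with $R=\varepsilon^2I$.*

*For every $K$ that stabilizes the true system, there are $\ell_0$ and $\varepsilon_0>0$ with the following property. If $\ell\ge\ell_0$ and $\varepsilon\le\varepsilon_0$, then $K$ stabilizes all of $\boldsymbol\Delta_{\rm com}$, for every admissible disturbance realization. Under Assumption 3, (13) then holds and (16) is feasible.*

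*Proof.* Otherwise, there are data sets with $\ell_i\to\infty$ and $\varepsilon_i\to0$, and consistent systems $\Delta_i$ that $K$ does not stabilize. We work on $\mathcal O=\{|\zeta|>\rho\}\cup\{\infty\}$, which is the unit disc in the variable $\rho/\zeta$.

A left coprime factorization with inner denominator [14], [16] gives $\Delta_i=\mathsf B_i^{-1}[\mathsf N_i\ \ \mathsf N_i^d]$, with all factors analytic on $\mathcal O$. By Proposition 1, the factors are contractive. Moreover, $\det\mathsf B_i$ is a Blaschke product of degree at most $\kappa$, whose zeros are the poles of $\Delta_i$ in $\mathcal O$. Along a subsequence, $\mathsf B_i\to\mathsf B$ and $\mathsf N_i\to\mathsf N$ locally uniformly. The limit $\det\mathsf B$ is again a Blaschke product of degree at most $\kappa$.

Collect the experiments as the columns of formal power series $\hat Z,\hat W_i,\hat D_i$ in $1/\zeta$. Consistency means

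$$
\mathsf B_i\hat W_i=\mathsf N_i\hat Z+\mathsf N_i^d\hat D_i\pmod{\zeta^{-\ell_i}}.
$$

Coefficientwise, the last term tends to zero and $\hat W_i\to G\hat Z$. The constant term of $\hat Z$ is invertible, so $\mathsf BG=\mathsf N$.

The $\kappa$ poles of $G$ are therefore exactly the zeros of $\det\mathsf B$. By Hurwitz's theorem, $\det\mathsf B_i$ has $\kappa$ zeros for large $i$. By Proposition 1, these are all the dominant eigenvalues of $A_{\Delta_i}$.

Let $A_c$ and $H$ be the state matrix and the transfer matrix $w\mapsto z$ of (1) with the controller attached. On $\mathcal O$, the function

$$
f_i:=\det(I-A_c/\zeta)\,\det(\mathsf B_i-\mathsf N_iH)
$$

equals the closed-loop characteristic polynomial for $\Delta_i$, written in $1/\zeta$, times an analytic factor without zeros. The same holds for the true system and the function $f$ formed from $\mathsf B,\mathsf N$.

We have $f_i\to f$ locally uniformly away from the poles of $H$, and hence on all of $\mathcal O$ by the maximum principle. Since $f$ has no zeros in the compact set $\{|\zeta|\ge1\}\cup\{\infty\}$, neither has $f_i$ for large $i$. This is a contradiction. The last claim follows from Theorem 2. ∎

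## VII. Conclusion

A bound on the number of dominant modes and a joint gain bound can replace knowledge of the system order in data-driven design. Under Assumptions 1–3, robust stabilization of all consistent complex systems is equivalent to an inertia test and an LMI. For real systems, the conservatism of this test is bounded by a sharp decay-rate threshold that does not depend on any dimension.

Exactness is not claimed for a known disturbance channel, a fixed disturbance dimension, or pointwise noise bounds. The size of the LMI grows linearly with the data length. Reducing the learnt filter and evaluating the method numerically are left for future work.

## Appendix

### A. Proof of Lemma 1

Put $J:=\operatorname{diag}(\rho^2P^{-1},I)$. By (5), $P_0-TJ^{-1}T^\top=R$. Taking both Schur complements in each of the matrices

$$
\begin{bmatrix}P&W^\top\\W&-I\end{bmatrix},\qquad\begin{bmatrix}J&T^\top\\T&P_0\end{bmatrix}
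$$

shows that $\operatorname{diag}(P,-\Lambda)$ is congruent to $\operatorname{diag}(P_0,-I)$, and that $\operatorname{diag}(J,R)$ is congruent to $\operatorname{diag}(\Psi,P_0)$. Since $R\succ0$, the claims on nonsingularity and inertia follow.

Next, $P_0=P+W^\top W$ gives

$$
\Lambda WP_0^{-1}=WP^{-1},\qquad P^{-1}-\Lambda[WP_0^{-1}]=P_0^{-1}.
$$

Completing the square in $w$ therefore yields

$$
|w|^2+P^{-1}[Tv-W^\top w]=\Lambda[w-Fv]+P_0^{-1}[Tv].
$$

Subtracting this from $J[v]$ proves (8). ∎

### B. Proof of Lemma 2

Apply (3) to linear combinations of the columns in (4). This gives

$$
V[X]-\rho^2V[XS]\preceq Z^\top Z+R-W^\top W.
$$

By (5), the matrix $\Gamma:=P-V[X]$ satisfies $\Gamma\succeq\rho^2\Gamma[S]$. Since $(\rho S)^k\to0$, iteration yields $\Gamma\succeq0$. Thus $P\succeq V[X]$ and $\nu(P)\le\kappa$.

Now append a $\zeta$-mode to the data. Relation (4) holds for

$$
\bar X=[X\ \ \zeta\chi],\qquad\bar Z=[Z\ \ z],\qquad\bar W=[W\ \ w],\qquad\bar D=[D\ \ 0],
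$$

with $\bar S=\operatorname{diag}(S,1/\zeta)$ and $\bar R=\operatorname{diag}(R,0)$. The corresponding solution of (5), with conjugate transposes, is

$$
\bar P=\begin{bmatrix}P&\zeta\eta\\(\zeta\eta)^*&\omega\,(|z|^2-|w|^2)\end{bmatrix},\qquad\omega:=\frac{|\zeta|^2}{|\zeta|^2-\rho^2},
$$

where $\eta$ is given by (9). As $|\zeta|>\rho$, we have $(\rho\bar S)^k\to0$. The argument above gives $\bar P\succeq V[\bar X]$, and hence $\nu(\bar P)\le\kappa$.

If $\nu(P)=\kappa$, the Schur complement of $P$ in $\bar P$ must be nonnegative. It equals $\omega\,\Pi(\zeta)[(z,w)]$, which proves the claimed inequality.

Finally, let $(z,w)=0$, so that $\bar P=\operatorname{diag}(P,0)$. Let $\mathcal N\subseteq\mathbb C^N$ be the negative spectral subspace of $P$, which has dimension $\kappa$. Then

$$
V[Xg+t\zeta\chi]\le P[g]\le0\qquad\text{for all }(g,t)\in\mathcal N\times\mathbb C.
$$

A subspace on which $V$ is nonpositive has dimension at most $\kappa$. So $Xg+t\zeta\chi=0$ for some $(g,t)\ne0$ in $\mathcal N\times\mathbb C$. The inequality then forces $P[g]=0$, and thus $g=0$. Hence $t\ne0$ and $\chi=0$. ∎

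### C. Proof of Lemma 3

Let $d$ have dimension $N$ and put $g:=R^{-1/2}d$. Define a system with state $(\eta,\theta)$ and input $(z,d)$ by

$$
\tilde v=(\eta-PSg,\ z-Zg),\qquad w=Wg+F\tilde v+a,\qquad\eta_+=\rho^2S^\top\eta+Z^\top z+Rg-W^\top w,
$$

where $\theta$ and $a$ are the state and output of $L$ driven by $\tilde v$. This system has the form (2). For $d=0$, it reduces to (6) and (12).

*Assumption 1.* Write $\tilde v=(\tilde\eta,\tilde z)$, $\tilde w=w-Wg$ and $\tilde\eta_+=T\tilde v-W^\top\tilde w$. By (5), $\eta_+=\tilde\eta_++Pg$. Expand

$$
|z|^2+|d|^2-|w|^2+\rho^2P^{-1}[\eta]-P^{-1}[\eta_+]\tag{22}
$$

in $g$ and the shifted variables. The term quadratic in $g$ has the matrix

$$
Z^\top Z+R-W^\top W+\rho^2S^\top PS-P=0.
$$

The mixed term is

$$
2\operatorname{Re}\,g^*(Z^\top\tilde z-W^\top\tilde w+\rho^2S^\top\tilde\eta-\tilde\eta_+)=0.
$$

So (22) equals $\Phi(\tilde\eta,\tilde z,\tilde w)$, which is $\Psi[\tilde v]-\Lambda[a]$ by (8). Together with (11), this proves (3) for $V=\operatorname{diag}(P^{-1},V_L)$. This matrix is nonsingular with $\nu(V)\le\kappa$.

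*Assumption 2.* Take $X=(P,0)$ and $D=R^{1/2}$, so that $D^*D=R$. Insert the state $XS=(PS,0)$ and the input $(Z,D)$. Then $g=I$, $\tilde v=0$, $a=0$ and $\theta_+=0$. Hence $w=W$, and $\eta_+=P$ by (5). This is (4).

All matrices in the construction are real if $L$ and $V_L$ are real. ∎
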